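# On the Limits of D2D Coded Caching with Linear Cache Placement and Arbitrary Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a device-to-device (D2D) caching network, $K$ users with caches of size $M$ request files from a library of $N$ files and serve one another without a server. Yapar, Wan, Schaefer and Caire studied this network under uncoded placement and one-shot delivery. We let each cache be any linear function of the whole library over a finite field, and we let the delivery be nonlinear and interactive. In this class, for $N\to\infty$ and $M=o(N)$, the optimal worst-case load is
$$(1+o(1))\,\frac{N}{1+M-N/K}$$
whenever $K/N$ tends to a positive integer or to infinity. For all $K\ge N$, the formula is within a factor $1.21+o(1)$ of the optimum. Uncoded placement can be worse by a factor $1.29$. At fractional ratios $K/N>1$ the formula can be beaten: just above the minimum memory, each file of surplus storage in the network lowers the optimal load by $1/\lfloor K/N\rfloor$ files, to first order. Finally, one placement attains the formula with $K$ replaced by the number of active users, for every feasible such number, even when nobody knows which users are active.

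## I. Introduction

Coded caching uses storage at the receivers to reduce traffic at busy times. Maddah-Ali and Niesen [2] introduced it for a server that reaches all users over a shared link. Yu, Maddah-Ali and Avestimehr [3] found the optimal load of that network under uncoded placement. In the D2D network of Ji, Caire and Molisch [4] the server is absent during delivery. A cache then has two jobs: it supplies what its owner transmits, and it helps its owner decode.

Yapar, Wan, Schaefer and Caire [1] adapted the scheme of [3] to this network by splitting it into $K$ shared-link networks. They studied its optimality under uncoded placement and one-shot delivery, and showed that it is within a factor of 4 of the unrestricted optimum. They also added an outer MDS code to tolerate inactive users.

This leaves three questions. What is the load without the two restrictions? Does the splitting into shared links lose anything? What must be paid for inactive users?

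Coding across files is known to help on the shared link for small caches [5]–[8], and in D2D networks with three users [9]. Offline users on the shared link are studied in [10]. We know of no published characterization of the D2D load under coded placement when $K$ and $N$ grow together.

### A. Our Contributions

All optimality statements below refer to linear placement and arbitrary delivery.

1. We give a scheme of load $N/(1+M-N/K)$ and a converse for all $N$, $K$ and $M$. If $N$ divides $K$, they differ by at most four times the square root of the load. Since the load is attained by a one-shot scheme, one-shot delivery is then asymptotically free for $M=o(N)$. Uncoded placement can cost a constant factor.

2. For every fixed ratio $K/N\ge1$ and large $N$, we find the slope of the optimal load at the minimum memory. It depends on $\lfloor K/N\rfloor$. The scheme decides *after* the requests which cached symbols are used for sending and which for decoding. At fractional ratios it beats the splitting of [1], whatever shared-link code that splitting uses.

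3. We give one placement under which any $A\ge N/M$ active users serve one another with load $N/(1+M-N/A)$, without knowing who is active. For $N\to\infty$ and $M=o(N)$, this is asymptotically optimal when $A/N$ tends to a positive integer or to infinity.

The main new tool in the converse is Lemma 4. It shows that pairing caches with files at random cannot create a subspace that overlaps the pairs much more than a subspace could overlap the caches and files separately.

We prove no converse for nonlinear placement, and at fractional ratios we do not determine the whole curve. Our schemes need exponentially large files.

Section II gives the model and Section III the results. Section IV presents the schemes, Section V treats inactive users, and Section VI gives numerical comparisons. The converse is proved in the appendices.

## II. Problem Setting and Related Background

### A. Notation

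We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_P$ for the integers modulo $P$. A family of subspaces may contain repeated members. Throughout,
$$\kappa=\frac KN,\qquad t=\frac{KM}{N},\qquad R_0=\frac{N}{1+M-N/K}=\frac{K}{\kappa+t-1}.$$

### B. D2D Caching Problem Setting

The files $W_1,\dots,W_N$ are independent and uniform on $\mathbb F^F$. The finite field $\mathbb F$ and the length $F$ are chosen by the designer. The caches must jointly determine the library, so we assume $t\ge1$.

**Definition 1 (Linear placement).** The cache $Z_k$ of user $k$ consists of at most $MF$ linear combinations of the $NF$ library symbols. The combinations are fixed before the requests are made.

The request vector $\mathbf d\in[N]^K$ is then revealed to everyone.

**Definition 2 (Arbitrary delivery).** The users broadcast a sequence of messages $X=(X_1,X_2,\dots)$, whose senders and lengths are determined by $\mathbf d$. Each message is any function of $\mathbf d$, the sender's cache and the earlier messages. For every $\mathbf d$, each user $k$ must recover $W_{d_k}$ from $(X,Z_k)$ without error.

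The load $R(\mathbf d)$ is the total message length divided by $F$. Let $R^*_{\rm worst}$ be the infimum of $\max_{\mathbf d}R(\mathbf d)$ over all such schemes. Let $R^*_{\rm ave}$ be the infimum of $\mathbb E R(\mathbf d)$ for uniform $\mathbf d$. As in [1], a delivery is *one-shot* if each needed symbol can be decoded from the user's cache and the transmission of one other user.

### C. Main Background Results

*1) Splitting into shared links.* In [1], user $j$ stores the $j$-th of $K$ equal parts of every file and acts as the server for those parts. The other $K-1$ users run a shared-link code on them, with normalized memory
$$M'=\frac{KM-N}{K-1}.\tag{1}$$
With the code of [3], fixed $\kappa\ge1$, fixed integer $t$ and $N\to\infty$, the worst-case load is
$$(1+o(1))\,\frac NM\Big(1-(1-1/\kappa)^t\Big).\tag{2}$$
We use only the achievability results of [1].

*2) Shared-link bounds.* A server could send any D2D transcript, so shared-link lower bounds also apply to D2D networks. For fixed $M>0$ and $N,\kappa\to\infty$, the bound of [3] shows that uncoded placement needs a worst-case load of at least
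$$(1-o(1))\,N\,\frac{1-e^{-M}}{M}.\tag{3}$$
For any code, $s$ distinct requests need a load of at least $s(1-M)$, by the cut-set argument [2].

*3) An entropy inequality.* Let $V$ be a finite-dimensional space of linear forms over a prime field, evaluated at a uniformly random point. We identify a subspace $Y\subseteq V$ with the random variable listing the values of its forms. With logarithms to the base of the field size, $H(Y)=\dim Y$. For a finite family $\mathcal F$ of subspaces and $\lambda\ge0$, put
$$\Phi_\lambda(\mathcal F)=\max_{U\subseteq V}\Big[\sum_{Y\in\mathcal F}\dim(U\cap Y)-\lambda\dim U\Big],\tag{4}$$
where $U$ ranges over subspaces.

**Lemma 1.** *For every finite random variable $Q$ jointly distributed with $V$,*
$$\sum_{Y\in\mathcal F}I(Q;Y)\le\lambda I(Q;V)+\Phi_\lambda(\mathcal F).$$

This is the entropy form of the Brascamp–Lieb inequality for finite groups [11]. Appendix C includes a short proof.

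## III. Main Results

**Theorem 1 (Achievable load).** *For $K\ge2$ and $t\ge1$, we have $R^*_{\rm worst}\le R_0$. The bound also holds under one-shot delivery.*

For an integer $m\ge1$, count at most $m$ requests for each file:
$$K_m(\mathbf d)=\sum_{n\in[N]}\min\big\{m,\ |\{k:d_k=n\}|\big\}.$$

**Theorem 2 (Converse).** *Let the distribution of $\mathbf d$ be invariant under permutations of the users and of the files. Let $m\ge1$ be an integer and $B=\mathbb E K_m(\mathbf d)/(m+t-1)$. Every scheme with linear placement and arbitrary delivery satisfies*
$$\mathbb E R(\mathbf d)\ge B-4\sqrt B .$$
*In particular,*
$$R^*_{\rm worst}\ge B_m-4\sqrt{B_m},\qquad B_m=\frac{\min\{K,mN\}}{m+t-1}.\tag{5}$$

Theorem 1 is proved in Section IV and Theorem 2 in Appendix A. Appendix D compares them and gives the following.

**Corollary 1 (Optimal load under linear placement).** *If $N$ divides $K$ and $K\ge2$, then*
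$$R_0-4\sqrt{R_0}\le R^*_{\rm worst}\le R_0 .$$
*Moreover, let $N\to\infty$ with $M=o(N)$ and $t\ge1$.*

1. *If $\kappa$ tends to a positive integer, or $\kappa\to\infty$, or $t\to\infty$, then $R^*_{\rm worst}=(1+o(1))R_0$.*
2. *If $K\ge N$, then $R^*_{\rm worst}\le R_0\le\big(\tfrac{1+\sqrt2}{2}+o(1)\big)R^*_{\rm worst}$.*
3. *If $\kappa\to\infty$, then $R^*_{\rm ave}=(1+o(1))R_0$.*

**Remark 1.** For $\kappa>1$ and integer $t\ge2$, the load (2) exceeds $R_0$ by a constant factor. Indeed, the comparison reduces to
$$(1-1/\kappa)^{t-1}\big(1+(t-1)/\kappa\big)<1 .$$
For $\kappa\to\infty$, (3) shows that every scheme with uncoded placement loses a factor of at least $(1+M)(1-e^{-M})/M$. This exceeds $1.29$ at $M=2$.

The integrality condition in Corollary 1 cannot simply be dropped.

**Theorem 3 (Slope at the minimum memory).** *Let $K\ge N$, $K\ge2$, $m=\lfloor\kappa\rfloor$, $\delta=m+1-\kappa$ and $t=1+\varepsilon$ with $\varepsilon\ge0$. Under linear placement,*
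$$N\Big(1-\frac{\varepsilon}{m}\Big)-4\sqrt N\ \le\ R^*_{\rm worst}\ \le\ N\Big(1-\frac{\varepsilon}{m}+\frac{36\,\varepsilon^2}{\delta^2}\Big).$$

The lower bound follows from (5), because $N(1-\varepsilon/m)\le B_m\le N$. The upper bound is proved in Section IV-C.

**Remark 2.** Consider the splitting of Section II-C with any shared-link code, linear or not. When all files are requested, each subsystem sees at least $N-1$ distinct requests. By the cut-set bound, the load is at least
$$(N-1)(1-M')=N(1-\varepsilon/\kappa)-O(1).$$
For fixed fractional $\kappa>1$ and small fixed $\varepsilon>0$, Theorem 3 beats this by an amount linear in $N$. Thus the splitting is asymptotically optimal among linear placements at integer ratios, but it is suboptimal near the minimum memory at every fractional ratio above one.

## IV. Achievable D2D Coded Caching Schemes

**Example.** Let $M=1+N/K$. Split each file into binary packets $W_n(a)$, one for every matrix $a\in\{0,1\}^{K\times N}$, and split each packet into $K$ pieces. User $k$ stores the $k$-th piece of every packet. For every $a$, it also stores
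$$Z_k(a)=\bigoplus_{n:\,a_{k,n}=1}W_n(a).$$

Given $\mathbf d$, pair $a$ with the matrix $a'$ obtained by flipping all $K$ entries $(k,d_k)$. For each pair and each file $n$, user $k$ sends the $k$-th piece of $W_n(a)\oplus W_n(a')$. The load is $N/2$.

In $Z_k(a)\oplus Z_k(a')$, each file $n\ne d_k$ contributes either nothing or $W_n(a)\oplus W_n(a')$, which user $k$ now knows. What remains is one of $W_{d_k}(a)$ and $W_{d_k}(a')$. Their sum then gives the other.

For $N=100$ and $K=200$, the load is $50$. The scheme of [1] needs $57.7$ at the same memory. ◊

The cancellation resembles two-server private information retrieval [12]. Indexing subpackets by all choices of coefficients is familiar from regenerating codes [13].

### A. A General Decoding Step

**Lemma 2.** *Let $w\ge1$, $h\ge0$, $P=w+h$ and $|\mathbb F|\ge P$. There are scalars $c_{il}$ ($i\in[w]$, $l\in\mathbb Z_P$) and matrices $D_j\in\mathbb F^{h\times w}$ ($j\in\mathbb Z_P$) with the following property. For each $j$, any vectors $v_l\in\mathbb F^w$ ($l\in\mathbb Z_P$) are determined by*
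$$\sum_l c_{il}v_l\quad\text{and}\quad\sum_l c_{il}D_{j+l}v_l,\qquad i\in[w].$$

*Proof.* Let $\Gamma$ be an invertible $P\times P$ Vandermonde matrix with columns indexed by $\mathbb Z_P$. Let $\Gamma_0=(c_{il})$ be its first $w$ rows and $\Gamma_1$ the other $h$ rows. Any $w$ columns of $\Gamma_0$ are independent. Hence there is a matrix $E_j\in\mathbb F^{P\times w}$ with $\Gamma_0E_j=I$ whose nonzero rows lie in the cyclic interval $\{j,\dots,j+w-1\}$. Put $D_j=\Gamma_1E_j$.

The two given sums together equal $\Gamma\sum_lc_{il}E_{j+l}v_l$. They therefore determine $\sum_lc_{il}E_{j+l}v_l$ for each $i\in[w]$. In a fixed coordinate, only $w$ of the vectors $E_{j+l}v_l$ can be nonzero. The $w$ equations for these entries have a $w\times w$ submatrix of $\Gamma_0$ as their matrix, so they can be solved. Thus every $E_{j+l}v_l$ is known, and applying $\Gamma_0$ gives $v_l$. ∎

Both of our schemes cut the files into *layers* of equal size. Let $\mathbf x(a)$ list the symbols of all files in layer $a$. The coded symbols cached in that layer are $C(a)\mathbf x(a)$, and each row of the matrix $C(a)$ belongs to one user.

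A *switch* of shape $(h,w)$ is a set of $h$ rows and $w$ columns. It carries a label in $\mathbb Z_{h+w}$. A scheme fixes a list of switches, and there is one layer for every assignment $a$ of labels to them. We set
$$C(a)=G+\sum_{\sigma}\big(D_{a_\sigma}\text{ placed in the rows and columns of }\sigma\big).\tag{6}$$
Here $G$ is a fixed matrix, and each switch $\sigma$ uses the matrices of Lemma 2 for its own shape.

We choose $G$ so that every square submatrix of every $C(a)$ is invertible. This is possible over any sufficiently large field. Each determinant is a nonzero polynomial in the entries of $G$, and the degree of their product does not depend on the field.

For delivery, we *activate* a nonempty set of switches that have one shape $(h,w)$ and pairwise disjoint rows. Let $\tau$ add one to the labels of all active switches. It partitions the layers into orbits of size $P=h+w$. For an orbit with representative $a$, define
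$$\mathbf y_i=\sum_{l}c_{il}\,\mathbf x(\tau^la),\qquad \mathbf z_i=\sum_lc_{il}\,C(\tau^la)\,\mathbf x(\tau^la),\qquad i\in[w].$$
Each entry of $\mathbf z_i$ can be computed by the owner of its row.

**Lemma 3.**

1. *In a row outside the active switches, $\mathbf z_i$ agrees with $C(a)\mathbf y_i$.*
2. *The vectors $\mathbf y_i$, together with the entries of the $\mathbf z_i$ in the rows of an active switch, determine the symbols in that switch's columns in all layers of the orbit.*

*Proof.* Rows outside the active switches are constant along the orbit, which proves the first part.

In the rows of an active switch $\sigma$, the matrix $C(\tau^la)$ is a constant matrix $C'$ plus $D_{a_\sigma+l}$ in the columns of $\sigma$. Let $v_l$ be the part of $\mathbf x(\tau^la)$ in those columns. Subtracting $C'\mathbf y_i$ from these rows of $\mathbf z_i$ leaves $\sum_lc_{il}D_{a_\sigma+l}v_l$. The sum $\sum_lc_{il}v_l$ is part of $\mathbf y_i$. Lemma 2 now applies. ∎

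### B. Proof of Theorem 1

We may take $M$ rational, since $R_0$ is continuous in $M$. For use in Section V, we design the placement for every integer $A$ with $N/M\le A\le K$ at once.

*1) Placement phase.* Choose $w$ so that $Mw$ and all the numbers $s_A=Nw/A$ are integers. Each file has $w$ symbols per layer, and each user owns $Mw$ rows. For every $A$, $k$ and $n$, there is a switch consisting of the last $Mw-s_A$ rows of user $k$ and the $w$ columns of file $n$.

*2) Delivery phase with parameter $A$.* Activate the switches $(A,k,d_k)$ for $k\in[K]$. For each orbit, user $k$ broadcasts the entries of $\mathbf z_1,\dots,\mathbf z_w$ in its first $s_A$ rows.

These rows lie outside the active switches. Any $A$ users own $Nw$ such rows, and they form an invertible submatrix of $C(a)$. By Lemma 3, the messages of any $A$ users determine every $\mathbf y_i$. User $k$ then decodes $W_{d_k}$ from its remaining rows.

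In each orbit a user sends $ws_A$ symbols, and a file has $w(w+Mw-s_A)$ symbols. The load per user is therefore
$$\frac{s_A}{w+Mw-s_A}=\frac1A\cdot\frac{N}{1+M-N/A}.\tag{7}$$
Taking $A=K$ gives the total load $R_0$.

*3) A one-shot version.* On a shared link with memory $M'$, let each switch use all rows of its user, and let the server send the vectors $\mathbf y_i$. The load is $N/(1+M')$ for any number of users. Inserting this code into the splitting (1) gives a one-shot D2D scheme of load $N/(1+M')$. This is at most $R_0$, because $M'\ge M-N/K$. ∎

### C. Proof of the Upper Bound in Theorem 3

Decoding help for a file must be stored once for each of its requesters. It is therefore cheapest for the files with the fewest requesters. We move the sending work to the other users.

Let $L=N-\lfloor K/(m+1)\rfloor$. Every request vector has at least $L$ files with at most $m$ requesters. We show that, for every integer $g\ge m$, the pair
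$$M=\frac NK+\frac{mL}{K(g+1)}+\frac1{g(g+1)},\qquad R=N-\frac{L}{g+1}\tag{8}$$
is achievable.

*1) Placement phase.* Put
$$f=KN(g+1),\qquad v=K(K-mL),\qquad u=(f-v)/K.$$
These are nonnegative integers. In each layer, each file has $f$ blocks of $g$ symbols. Of these, $Ku$ are *plain*: each user stores $u$ of them uncoded, and no two users store the same one. The other $v$ blocks are *hidden*.

Each user also owns $f$ rows of $C(a)$. There is a switch of shape $(1,g)$ for every pair of a row and a block. The memory is $(Nug+f)/(fg)$, which equals the value in (8).

*2) Delivery phase.* Select $L$ files with at most $m$ requesters each. Call them *light* and the other files *heavy*.

Each requester of a light file pairs its $f$ rows with the $f$ blocks of that file. The other users own at least $(K-mL)f=vN(g+1)$ rows. Pair $v(N-L)$ of these rows with the hidden blocks of the heavy files. Select $vNg$ further rows as *carriers*.

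Activate the switches given by all these pairs. There is at least one: either some user requests a light file, or $L<N$ and hence $v>0$. In each orbit of $g+1$ layers, the users send the following.

| Message | Number of symbols |
|---|---|
| (a) Plain blocks of heavy files, uncoded | $(N-L)Ku\,g(g+1)$ |
| (b) Entries of the $\mathbf y_i$ in plain blocks of light files | $LKu\,g^2$ |
| (c) Entries of the $\mathbf z_i$ in carrier rows | $vNg^2$ |
| (d) Entries of the $\mathbf z_i$ in rows paired with heavy files | $v(N-L)g$ |

Messages (a) and (b) give all plain entries of each $\mathbf y_i$. The carrier rows and hidden columns form an invertible submatrix of $C(a)$, so (c) gives the hidden entries. By Lemma 3, (d) then gives everyone the hidden blocks of the heavy files. By the same lemma, each requester of a light file decodes from its own rows.

The table adds up to $fg\,(N(g+1)-L)$ symbols, and a file has $fg(g+1)$ symbols per orbit. This proves (8).

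*3) Interpolation.* At the point (8),
$$\varepsilon=\varepsilon_g:=\frac{mL}{N(g+1)}+\frac{\kappa}{g(g+1)},\qquad \frac RN=1-\frac{\varepsilon_g}{m}+\frac{\kappa}{m\,g(g+1)} .$$
We have $\kappa/m\le2$. Also $L/N\ge\delta/(m+1)$, so $\varepsilon_g\ge\delta/(2(g+1))$.

If $\varepsilon_{g+1}\le\varepsilon\le\varepsilon_g$, memory sharing gives
$$\frac{R^*_{\rm worst}}N-\Big(1-\frac\varepsilon m\Big)\le\frac{2}{g(g+1)}\le\frac{9}{(g+2)^2}\le\frac{36\varepsilon^2}{\delta^2}.$$
If $\varepsilon\ge\varepsilon_m$, then $\varepsilon\ge\delta/(4m)$ and the claimed bound is at least $N$. This case and the case $\varepsilon=0$ follow from $R_0\le N$. ∎

## V. Load-Outage Trade-off with Inactive Users

As in [1], all $K$ users make requests, but some then become inactive without the others knowing. Fix an integer $A$ with $N/M\le A\le K$. Each user forms one message of at most $rF$ symbols from $\mathbf d$ and its cache. In every set of $A$ users, each member must be able to decode from its cache and the messages of the other members.

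Let $r^*(A)$ be the infimum of $r$ over schemes with linear placement. Thus $A\,r^*(A)$ is the load of $A$ active users.

**Theorem 4 (Load with inactive users).** *Let $R^*_{\rm worst}(A)$ be the optimal load under linear placement in a network of $A$ users who are always active. Then*
$$R^*_{\rm worst}(A)\ \le\ A\,r^*(A)\ \le\ \frac{N}{1+M-N/A}.$$
*For rational $M$, one placement attains the upper bound for all $A$ simultaneously.*

*If $N\to\infty$ and $M=o(N)$, the ratio of the upper to the lower bound tends to one whenever $A/N$ tends to a positive integer or to infinity. It is at most $\frac{1+\sqrt2}{2}+o(1)$ for all $A\ge N$.*

*Proof.* The scheme of Section IV-B needs only the messages of any $A$ users, and the receiver may be one of them. Equation (7) gives the upper bound.

For the lower bound, fix $A$ users and fix the requests of all the others. What remains is a scheme for $A$ users with load at most $Ar$. The last two claims follow from Corollary 1 with $A$ in place of $K$. ∎

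Suppose each user is inactive independently with probability $p$. An outage can occur only if fewer than $A$ users are active. With $A=\lfloor(1-p)K-K^{2/3}\rfloor$, Hoeffding's inequality bounds its probability by $\exp(-2K^{1/3})$.

**Remark 3.** Fix $M>0$ and $p<1$, and let $N,\kappa\to\infty$. The outer code of [1] expands the whole cache, so the useful memory falls to $M_0=(1-p)M$. Its active users send about $N(1-e^{-M_0})/M_0$ files. Our scheme expands only the part of the cache used for sending. Its load is about $N/(1+M)$, whatever $p$ is. For $p=1/2$ and $M=2$, the two loads are $0.632N$ and $0.333N$.

## VI. Numerical Evaluations

The table shows limits of the worst-case load divided by $N$, as $N\to\infty$. The lower bound is for linear placement.

| $K/N$ | $t$ | $M$ | Scheme of [1] | Our schemes | Lower bound (5) |
|---|---|---|---|---|---|
| 2 | 2 | 1 | 0.750 | 0.667 | 0.667 |
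| 2 | 4 | 2 | 0.469 | 0.400 | 0.400 |
| 4 | 8 | 2 | 0.450 | 0.364 | 0.364 |
| 10 | 20 | 2 | 0.439 | 0.345 | 0.345 |
| $\infty$ | $\infty$ | 2 | 0.432 | 0.333 | 0.333 |
| 3/2 | 2 | 4/3 | 0.667 | 0.600 | 0.500 |
| 3/2 | 1.0125 | 0.675 | 0.9958 | 0.9900 | 0.9877 |

The last row uses (8) with $g=24$. There, the splitting of Section II-C cannot go below $0.9916$ with any code, by Remark 2.

For small networks, the term $4\sqrt B$ makes the converse weak. Also, when $M$ is of order $\sqrt N$ or larger, the scheme of [1] can be slightly better than $R_0$.

## VII. Conclusions

Under linear placement, for large $N$ and $M=o(N)$, we determined the worst-case D2D load to first order when the number of users per file is an integer or large. In that regime one-shot delivery loses nothing asymptotically, whereas uncoded placement can lose a constant factor. Under the same conditions on the active users, not knowing who they are also costs nothing asymptotically.

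At fractional ratios above one, we determined the slope at the minimum memory. There the network gains by reassigning cached symbols between sending and decoding once the requests are known.

The full curve at fractional ratios, the average load at bounded $K/N$, and nonlinear placement remain open.

## Appendix A: Converse Bound under Linear Placement

A placement that is linear over $\mathbb F$ is also linear over its prime subfield, so we assume that $\mathbb F$ is a prime field. Let $\Omega$ be the space of all linear forms in the library symbols. Caches and files are subspaces of $\Omega$, and $\Omega=\bigoplus_nW_n$. Every file can be delivered, so $\sum_kZ_k=\Omega$.

We divide all dimensions and entropies by the file length. Thus $\dim\Omega=N$, $\dim Z_k\le M$ and $H(X)\le R(\mathbf d)$. Entropies are computed for a fixed request vector, and $\mathbb E$ averages over the requests and the other random choices below.

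The following lemma is proved in Appendix B.

**Lemma 4 (Random pairing).** *Let $Z_1,\dots,Z_K,S_1,\dots,S_K$ be subspaces of a finite-dimensional space, and let $\mathcal J$ be the family of all $2K$ of them. Let $\pi$ be a uniformly random permutation of $[K]$, let $0\le J<K$ be an integer, and put $K'=K-J$. For every $\lambda\ge0$,*
$$\mathbb E\Big[\Phi_\lambda\big(\{Z_{\pi(k)}+S_k\}_{k\le K'}\big)+\sum_{k\le K'}\dim(Z_{\pi(k)}\cap S_k)\Big]\le\Phi_\lambda(\mathcal J)+\frac{\lambda}{J+1}\sum_{k\le K'}\dim S_k .$$

### A. Decomposing the Library

Let $\mathcal F$ consist of the $K$ caches and $m$ copies of each file. Put $\psi(U)=\sum_{Y\in\mathcal F}\dim(U\cap Y)$. Starting from $U_0=0$, choose $U_i\supsetneq U_{i-1}$ to maximize
$$\lambda_i=\frac{\psi(U_i)-\psi(U_{i-1})}{\dim U_i-\dim U_{i-1}},$$
and stop when $U_\ell=\Omega$. This is the Harder–Narasimhan construction for a family of subspaces; see [15]. It does not depend on the requests.

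Let $V_i=U_i/U_{i-1}$ and $N_i=\dim V_i$. For a subspace $Y$, let $Y^{(i)}$ be the image of $Y\cap U_i$ in $V_i$. Put $\omega_i=\sum_n\dim W_n^{(i)}$. We need four facts:
$$\Phi_{\lambda_i}\big(\{Y^{(i)}\}_{Y\in\mathcal F}\big)=0\quad\text{in }V_i,\tag{9}$$
$$\lambda_1\ge\dots\ge\lambda_\ell\ge m+1,\tag{10}$$
$$\sum_iN_i\lambda_i\le N(m+t),\tag{11}$$
$$\sum_{i\ge j}\omega_i\ge\sum_{i\ge j}N_i\ \text{ for all }j,\qquad\sum_i\omega_i=N.\tag{12}$$

For (9), let $U_{i-1}\subseteq U\subseteq U_i$. By the modular law, $(U/U_{i-1})\cap Y^{(i)}$ has dimension $\dim(U\cap Y)-\dim(U_{i-1}\cap Y)$. The choice of $U_i$ then gives (9).

For (10), if $\lambda_{i+1}>\lambda_i$, then $U_{i+1}$ would have been a better choice than $U_i$. The images of the caches span $V_\ell$, and so do the images of the files. Hence $\lambda_\ell\ge m+1$.

The sum in (11) equals $\psi(\Omega)\le KM+mN$.

Finally, the files are independent, so $\sum_{i<j}\omega_i=\sum_n\dim(W_n\cap U_{j-1})\le\dim U_{j-1}$. Both $\sum_i\omega_i$ and $\sum_iN_i$ equal $N$, which gives (12).

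### B. An Inequality in Each Quotient

Draw $\mathbf d$. For each file, mark all of its requesters if there are at most $m$, and otherwise mark $m$ of them uniformly at random. Give user $k$ the label $e_k=d_k$ if it is marked and $e_k=0$ if not. Set $W_0=0$.

Draw an independent uniform permutation $\pi$ and put $S_k=W_{e_{\pi(k)}}$. The labels $e_k$ are exchangeable, so $\pi$ is also independent of the sequence $(S_1,\dots,S_K)$. Each file occurs in this sequence at most $m$ times.

Fix an integer $0\le J<K$, and put
$$K'=K-J,\qquad\alpha=K'/K,\qquad\beta=\mathbb EK_m(\mathbf d)/N.$$
By the symmetry of the files,
$$\mathbb E\sum_{k\le K'}\dim S_k^{(i)}=\alpha\beta\omega_i.\tag{13}$$

Identify $V_i$ with a complement of $U_{i-1}$ in $U_i$. Put
$$Q_i=(X,U_{i-1}),\qquad R_i=I(Q_i;V_i)=I(X;U_i\mid U_{i-1}).$$
Since $X$ is a function of the library, $\sum_{i\ge j}R_i=H(X\mid U_{j-1})$. For $Z=Z_{\pi(k)}$ and $S=S_k$, define
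$$\begin{aligned}\Delta_{k,i}&=I\big(Q_i;Z^{(i)}+S^{(i)}\big)+\dim\big(Z^{(i)}\cap S^{(i)}\big)\\&=\dim Z^{(i)}+\dim S^{(i)}-H\big(Z^{(i)}+S^{(i)}\mid Q_i\big).\end{aligned}$$

For each outcome of the random choices, apply Lemma 1 in $V_i$ to the family $\{Z_{\pi(k)}^{(i)}+S_k^{(i)}\}_{k\le K'}$, with $\lambda=\lambda_i$ and $Q=Q_i$. Then apply Lemma 4 conditionally on $(S_1,\dots,S_K)$. Apart from zero subspaces, its family $\mathcal J$ is a subfamily of the one in (9), so $\Phi_{\lambda_i}(\mathcal J)=0$. Using (13), we obtain
$$\mathbb E\sum_{k\le K'}\Delta_{k,i}\le\lambda_i\,\mathbb ER_i+\frac{\lambda_i}{J+1}\,\alpha\beta\omega_i.\tag{14}$$

### C. Decodability and the Absence of a Server

User $\pi(k)$ decodes its file, so $S$ is a function of $(X,Z)$. Reveal the pairs $(Z\cap U_i,S\cap U_i)$ in increasing order of $i$. The earlier pairs are functions of $U_{i-1}$, so the chain rule gives
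$$\begin{aligned}\sum_{i\ge j}H\big(Z^{(i)}+S^{(i)}\mid Q_i\big)&\le H(Z,S\mid X,U_{j-1})\\&=H(Z\mid X,U_{j-1})\\&=\sum_{i\ge j}\dim Z^{(i)}-I(X;Z\mid U_{j-1}).\end{aligned}$$
Therefore
$$\sum_{i\ge j}\Delta_{k,i}\ge\sum_{i\ge j}\dim S_k^{(i)}+I(X;Z_{\pi(k)}\mid U_{j-1}).\tag{15}$$

Every message is computed by some user, a fact also exploited in the converse of [14]. If user $k(b)$ sends $X_b$, then for any subspace $U$,
$$H(X\mid U)=\sum_bI(X_b;Z_{k(b)}\mid X_{<b},U)\le\sum_{k=1}^KI(X;Z_k\mid U).$$
Each user is among $\pi(1),\dots,\pi(K')$ with probability $\alpha$, independently of $\mathbf d$. Hence
$$\mathbb E\sum_{k\le K'}I(X;Z_{\pi(k)}\mid U_{j-1})\ge\alpha\sum_{i\ge j}\mathbb ER_i.\tag{16}$$

Combining (13)–(16) gives, for every $j$,
$$\sum_{i\ge j}\Big[(\lambda_i-\alpha)\,\mathbb ER_i-\alpha\beta\omega_i\Big(1-\frac{\lambda_i}{J+1}\Big)\Big]\ge0.\tag{17}$$

### D. Combining the Inequalities

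If all tail sums of a sequence $(y_i)$ are nonnegative and $0\le\gamma_1\le\dots\le\gamma_\ell$, then summation by parts gives $\sum_i\gamma_iy_i\ge0$. By (10), we may take $\gamma_i=1/(\lambda_i-\alpha)$, and then $\lambda_i\gamma_i\le2$.

Applying this first to (17) and then to (12), we get
$$\mathbb ER(\mathbf d)\ \ge\ \sum_i\mathbb ER_i\ \ge\ \alpha\beta\sum_i\frac{\omega_i}{\lambda_i-\alpha}-\frac{2\beta N}{J+1}\ \ge\ \alpha\beta\sum_i\frac{N_i}{\lambda_i-\alpha}-\frac{2K}{J+1}.$$
By the Cauchy–Schwarz inequality and (11), the last sum is at least $N/(m+t-\alpha)$.

Write $\eta=J/K=1-\alpha$. Since $m+t-1\ge1$,
$$\frac{\alpha\beta N}{m+t-\alpha}\ge\frac{1-\eta}{1+\eta}\,B\ge(1-2\eta)B .$$
The theorem is trivial for $B\le16$. Otherwise take $J=\lfloor K/\sqrt B\rfloor$. Then $\eta\le1/\sqrt B$ and $K/(J+1)\le\sqrt B$, so
$$\mathbb ER(\mathbf d)\ge B-4\sqrt B .$$

For (5), let $\mathbf d$ be uniform over the vectors in which each file is requested $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ times. Each such vector has $K_m(\mathbf d)=\min\{K,mN\}$. ∎

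## Appendix B: Proof of Lemma 4

We drop the subscript $\lambda$. For a subspace $S$, let $\Phi^S$ be the maximum (4) restricted to $U\supseteq S$, and put
$$c_S(\mathcal F)=\Phi(\mathcal F)-\Phi^S(\mathcal F).$$
Replacing $U$ by $U+S$ lowers the objective by at most $\lambda\dim S$. Hence
$$0\le c_S(\mathcal F)\le\lambda\dim S.\tag{18}$$

*1) Forming one pair.* Let $\mathcal B$ be a family containing $S$, and let $Z$ be a subspace. Obtain $\mathcal B^+$ by adding $Z$ as a new member. Obtain $\mathcal B^*$ by replacing the member $S$ with $S+Z$. We claim that
$$\Phi(\mathcal B^*)+\dim(S\cap Z)-\Phi(\mathcal B^+)\le c_S(\mathcal B)-c_S(\mathcal B^+).\tag{19}$$

Let $\theta(U)$ be the objective in (4) for $\mathcal B$. It is supermodular:
$$\theta(U)+\theta(U')\le\theta(U\cap U')+\theta(U+U').$$
This holds because dimension is modular and $(U\cap Y)+(U'\cap Y)\subseteq(U+U')\cap Y$. Counting dimensions also gives
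$$\dim\big(U\cap(S+Z)\big)+\dim(S\cap Z)=\dim(U\cap S)+\dim\big((U+S)\cap Z\big).$$

Let $U$ attain $\Phi(\mathcal B^*)$, and let $U'\supseteq S$ attain $\Phi^S(\mathcal B)$. Then
$$\begin{aligned}\Phi(\mathcal B^*)+\dim(S\cap Z)+\Phi^S(\mathcal B)&=\theta(U)+\theta(U')+\dim\big((U+S)\cap Z\big)\\&\le\theta(U\cap U')+\theta(U+U')+\dim\big((U+U')\cap Z\big)\\&\le\Phi(\mathcal B)+\Phi^S(\mathcal B^+).\end{aligned}$$
Rearranging gives (19).

*2) Forming all pairs.* We average over the number of spare caches so that the right side of (19) telescopes. The same averaging device underlies the pinning lemma [16].

For $0\le i\le K'$ and $0\le j\le J$, let $\mathcal F_{i,j}$ consist of

- $Z_{\pi(k)}+S_k$ for $k\le i$,
- $S_k$ for $i<k\le K'$,
- $Z_{\pi(k)}$ for $i<k\le K'+j$.

Fix $i\ge1$, and let $\mathcal B_j$ be $\mathcal F_{i-1,j}$ with the member $Z_{\pi(i)}$ removed. With $S=S_i$ and $Z=Z_{\pi(i)}$, we have $\mathcal B_j^+=\mathcal F_{i-1,j}$ and $\mathcal B_j^*=\mathcal F_{i,j}$.

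For $j<J$, exchanging $\pi(i)$ and $\pi(K'+j+1)$ shows that $\mathcal B_j^+$ and $\mathcal B_{j+1}$ have the same distribution. Take expectations in (19) and sum over $j$. By (18),
$$\sum_{j=0}^J\mathbb E\big[\Phi(\mathcal F_{i,j})-\Phi(\mathcal F_{i-1,j})+\dim(S_i\cap Z_{\pi(i)})\big]\le\mathbb E\,c_{S_i}(\mathcal B_0)-\mathbb E\,c_{S_i}(\mathcal B_J^+)\le\lambda\dim S_i .$$

Now sum over $i\le K'$ and divide by $J+1$. Adding members to a family cannot decrease $\Phi$. Each $\mathcal F_{0,j}$ is a subfamily of $\mathcal J$, and each $\mathcal F_{K',j}$ contains all $K'$ pairs. The lemma follows. ∎

## Appendix C: Proof of Lemma 1

We use a doubling argument of the kind used for Gaussian extremizers in [17]. For an arbitrary random point $\xi$ of the dual space of $V$, put
$$\Psi(\xi)=\sum_{Y\in\mathcal F}\big[\dim Y-H(Y(\xi))\big]-\lambda\big[\dim V-H(\xi)\big].$$
The quantity $\sum_YI(Q;Y)-\lambda I(Q;V)$ is the average of $\Psi$ over the conditional distributions given $Q$. It is therefore enough to show that $\max\Psi\le\Phi_\lambda(\mathcal F)$.

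The maximum is attained, by compactness. Let $\xi$ and $\xi'$ be independent maximizers and put $\zeta=\xi+\xi'$. Then
$$H(\xi)+H(\xi')=H(\zeta)+H(\xi\mid\zeta),$$
$$H(Y(\xi))+H(Y(\xi'))\ge H(Y(\zeta))+H(Y(\xi)\mid\zeta).$$
Thus $\Psi(\xi)+\Psi(\xi')$ is at most $\Psi(\zeta)$ plus the average of $\Psi$ over the conditional distributions of $\xi$ given $\zeta$. It follows that $\zeta$ is also a maximizer.

Since $\Psi$ is invariant under translation, some maximizer has $0$ in its support. Sums of independent copies of it converge in distribution to the uniform distribution on the subgroup generated by that support. By continuity, this limit is a maximizer.

Over a prime field, the subgroup is the annihilator of a subspace $U\subseteq V$. Its value of $\Psi$ is $\sum_Y\dim(U\cap Y)-\lambda\dim U$, which is at most $\Phi_\lambda(\mathcal F)$. ∎

## Appendix D: Proof of Corollary 1

If $N$ divides $K$, then $B_\kappa=R_0$, which gives the first claim. In the asymptotic statements, $R_0\ge N/(1+M)\to\infty$. The square-root terms are therefore negligible, and it remains to compare $R_0$ with $B_m$.

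Put $x=t-1$ and $m=\lfloor\kappa\rfloor$. Then
$$\frac{R_0}{B_{m+1}}=\frac{m+1+x}{\kappa+x},\qquad\text{and, if }m\ge1,\qquad\frac{R_0}{B_m}=\frac{\kappa(m+x)}{m(\kappa+x)}.$$
The first ratio is at most $(m+1)/\kappa$ and at most $1+1/(\kappa+x)$. The second is at most $\kappa/m$. This proves part 1.

For fixed $m\ge1$ and $x$, the first ratio decreases in $\kappa$ and the second is nondecreasing. They agree at $\kappa=m(m+1+x)/(m+x)$, where their value is
$$1+\frac{x}{x^2+2mx+m(m+1)}\le1+\frac{1}{2m+2\sqrt{m(m+1)}}\le\frac{1+\sqrt2}{2}.$$
This proves part 2.

Under uniform requests, the number of requesters of a file has mean $\kappa$ and variance at most $\kappa$. Its expected excess over $\lceil\kappa\rceil$ is thus at most $\sqrt\kappa/2$. Hence
$$\mathbb EK_{\lceil\kappa\rceil}(\mathbf d)\ge K\Big(1-\frac1{2\sqrt\kappa}\Big).$$
For $\kappa\to\infty$, Theorem 2 gives $R^*_{\rm ave}\ge(1-o(1))R_0$. Since $R^*_{\rm ave}\le R^*_{\rm worst}\le R_0$, part 3 follows. ∎
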